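# Equilibrium in a two-agent Assignment Problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two agents must assign their jobs to a common set of machines, and no assignment is optimal for both. Felici, Mecoli, Mirchandani and Pacifici showed that finding an equilibrium assignment is $\mathcal{NP}$-hard and that the linear relaxation yields a Kalai–Smorodinsky solution. They also showed that a fractional optimal vertex of the relaxation rounds, along a single cycle, to two Pareto-optimal and efficient assignments. We give a short proof of these results. The structural part rests on Birkhoff's theorem, on one side of a plane polygon, and on the fact that three distinct 0/1 points are never collinear. The argument also shows that every assignment in the support of any optimal solution of the relaxation is efficient.

**Keywords:** competitive assignment; equilibrium; Pareto-optimality; rounding.

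## 1 Introduction

In the *Assignment Problem*, $n$ jobs are matched to $n$ machines at least total cost. It can be solved in polynomial time (Kuhn, 1955), but one side constraint already makes it hard. Its singly constrained version is commonly approached by Lagrangean relaxation (Aggarwal, 1985; Kennington and Mohammadi, 1994).

Felici et al. (2009) divide the jobs between two agents and seek an assignment that treats them fairly. Their main result is a chain of statements, Propositions 7–9, 12, 14, 16 and 17 and Observations 13 and 15, which we collect in Theorem 2. Their proof uses a dimension analysis of a polytope cut by a half-space, a study of the fractional cycles, and separate arguments by contradiction for the optimality properties.

The shortest alternative that we know of assembles four general results:

- Lagrangean duality gives a weighted cost minimised by all the assignments in a decomposition of the optimum.
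- A bound on the dimension of the face containing an optimal vertex limits their number. Grandoni and Zenklusen (2010, Section 4.3) use these first two steps for budgeted matchings.
- The adjacency criterion for the assignment polytope (Balinski and Russakoff, 1974) gives the single cycle.
- Once the optimum is shown to be undominated, Isermann's (1974) theorem makes the weights strictly positive.

Our proof needs none of the four. It has two steps.

- We take the side through which the diagonal enters the polygon of normalised costs. Evaluating its inequality at $(1,0)$ and $(0,1)$ shows that both weights are positive. All the optimality statements follow from this one inequality.
- We show that the support of a vertex of the relaxation cannot contain three assignments. This count gives the decomposition, the single cycle and the adjacency together.

The ingredients have precedents. The weights are Lagrange multipliers, found here in the plane. The perturbation in the second step is the classical one behind the theorems of Carathéodory and Dubins (1962). Switching on one of several cycles appears in Felici et al. (2009, Proposition 14). Frieze and Tkocz (2020, Lemma 6) bound the number of Lagrangean minimisers by two, almost surely, for random costs. We count the assignments in a support instead, so ties do no harm. Our contribution is the shorter derivation.

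Sections 2 and 3 set up the notation. Section 4 states and proves the theorem, and Section 5 concludes.

## 2 Problem statement

The $n$ jobs are partitioned into a set $I_A$, owned by Agent A, and a set $I_B$, owned by Agent B. Putting job $i$ on machine $j$ costs $c_{ij}\in\mathbb Z_+$. Let $\mathcal A$ be the polytope of nonnegative $n\times n$ matrices whose row and column sums all equal 1. An *assignment* is a 0/1 point of $\mathcal A$, which we also view as a perfect matching with arcs $ij$. For $x\in\mathcal A$, the agents pay

$$c_A(x)=\sum_{i\in I_A}\sum_j c_{ij}x_{ij},\qquad c_B(x)=\sum_{i\in I_B}\sum_j c_{ij}x_{ij}.$$

Like Felici et al., we take as known the integrality of $\mathcal A$ (Birkhoff, 1946): *every point of $\mathcal A$ is a convex combination of assignments.*

We say that $x\in\mathcal A$ *supports* an assignment $y$ if $y_{ij}=0$ whenever $x_{ij}=0$. Any assignment with a positive coefficient in a decomposition of $x$ is supported by $x$. The following is immediate from the definition of $\mathcal A$.

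**Observation 1:** Let $x\in\mathcal A$, and let $d$ be a matrix with zero row and column sums that vanishes wherever $x$ does. Then $x\pm\varepsilon d\in\mathcal A$ for all small $\varepsilon>0$.

## 3 Pareto optimality

A point $y\in\mathcal A$ *dominates* $x\in\mathcal A$ if it costs no more for either agent and strictly less for one. An assignment is *Pareto-optimal* (PO) if no assignment dominates it.

### 3.1 Extreme PO solutions

We assume throughout that the agents are *in conflict*, meaning that no assignment minimises both $c_A$ and $c_B$. Otherwise there is only one PO cost pair, and the ratios below are undefined.

Among the assignments minimising $c_A$, take one that minimises $c_B$, and call its cost pair $(c_A^*,c_{B|A})$. Define $(c_{A|B},c_B^*)$ symmetrically. Because of the conflict, $\Delta_A=c_{A|B}-c_A^*$ and $\Delta_B=c_{B|A}-c_B^*$ are positive. The agents' *ratios* are the affine functions

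$$r_A(x)=\frac{c_A(x)-c_A^*}{\Delta_A},\qquad r_B(x)=\frac{c_B(x)-c_B^*}{\Delta_B}.$$

Let $Q=\{(r_A(x),r_B(x)):x\in\mathcal A\}$. This is the convex hull of the ratio pairs of the assignments, so it is a convex polygon, possibly a segment. Those pairs are nonnegative, and none is $(0,0)$. The two extreme PO solutions give $(0,1)$ and $(1,0)$. Hence

$$Q\subseteq\mathbb R_+^2,\qquad (0,0)\notin Q,\qquad (1,0),(0,1)\in Q. \tag{1}$$

### 3.2 Efficient PO points

We call an assignment *efficient* if it minimises $\lambda c_A+(1-\lambda)c_B$ over $\mathcal A$ for some $0<\lambda<1$. As both weights are positive, no point of $\mathcal A$ dominates a minimiser. An efficient assignment is therefore PO. Its cost pair lies on a supporting line of the convex hull of the PO cost pairs, so it is also efficient in the sense of Felici et al.

## 4 Equilibrium between agents

The *Equilibrium Assignment Problem* (EAP) is

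$$r^*=\min\{\max\{r_A(x),r_B(x)\}: x\text{ an assignment}\}.$$

Its linear relaxation (LEAP) is

$$r^{LP}=\min\{r_A(x):x\in\mathcal A'\},\qquad \mathcal A'=\{x\in\mathcal A:r_A(x)\ge r_B(x)\}.$$

Restricting LEAP to assignments gives the *one-sided* form of EAP, whose value we denote by $r_A^*$.

In the associated bargaining problem, a point $x\in\mathcal A$ gives the payoffs $(c_{A|B}-c_A(x),\,c_{B|A}-c_B(x))$. The disagreement point is $(0,0)$ and the ideal point is $(\Delta_A,\Delta_B)$. The solution of Kalai and Smorodinsky (1975) is the attainable payoff pair $s(\Delta_A,\Delta_B)$ with the largest $s$.

**Theorem 2:** *For agents in conflict, the following hold.*

**(a)** *EAP and its one-sided form are $\mathcal{NP}$-hard, with costs written in binary. So is deciding whether $r^*=r^{LP}$.*

**(b)** *A point $x\in\mathcal A$ is optimal for LEAP if and only if $r_A(x)=r_B(x)=r^{LP}$. The payoffs of every such point are the Kalai–Smorodinsky solution.*

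**(c)** *Every non-integer vertex $x$ of $\mathcal A'$ supports exactly two assignments $x'$ and $x''$, and $x=fx'+(1-f)x''$ with $0<f<1$. They differ on a single alternating cycle and are adjacent vertices of $\mathcal A$. Suitably named, they satisfy $r_A(x')<r_B(x')$ and $r_A(x'')>r_B(x'')$.*

**(d)** *There is a $\lambda\in(0,1)$ such that every optimal solution $x^*$ of LEAP, and every assignment supported by $x^*$, minimises $\lambda c_A+(1-\lambda)c_B$ over $\mathcal A$. Thus no point of $\mathcal A$ dominates $x^*$, and these assignments are PO and efficient.*

### 4.1 Computational complexity

PARTITION asks whether positive integers $w_1,\dots,w_m$ with sum $W$ have a subset with sum $W/2$. It is $\mathcal{NP}$-complete (Karp, 1972). We use the reduction of Felici et al. with the standard padding by zeros. This removes the need for their equal-cardinality variant and makes the ratios explicit.

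**Proof of (a):** Give each agent $m$ jobs. Machine $j$ costs $w_j$ for every job if $j\le m$, and a further $m$ machines cost nothing. By filling up with free machines, Agent A can receive any subset $S$ of the first $m$ machines, and Agent B then pays for the others. So $c_A^*=c_B^*=0$, $\Delta_A=\Delta_B=W$, and

$$r_A=\frac1W\sum_{j\in S}w_j,\qquad r_B=1-r_A .$$

Hence each of $r^*$ and $r_A^*$ equals $1/2$ exactly when a partition exists. Also $r^{LP}=1/2$, because $Q$ is the segment from $(0,1)$ to $(1,0)$. □

### 4.2 The linear relaxation and the Kalai–Smorodinsky solution

By (1), the polygon $Q$ contains $(\frac12,\frac12)$. Let $t$ be the least number with $(t,t)\in Q$. Again by (1), $t>0$.

**Proposition 3:** *There are $\alpha,\beta>0$ with $\alpha+\beta=1$ such that*

$$\ell(x):=\alpha r_A(x)+\beta r_B(x)\ge t\qquad\text{for all }x\in\mathcal A. \tag{2}$$

**Proof:** Describe $Q$ by finitely many inequalities $\alpha u+\beta v\ge\gamma$. One of them is tight at $(t,t)$ and has $\alpha+\beta>0$, since otherwise $(t-\varepsilon,t-\varepsilon)$ would satisfy them all for small $\varepsilon>0$. Scale it so that $\alpha+\beta=1$, which makes $\gamma=t$. Substituting $(1,0)$ and $(0,1)$ gives $\alpha\ge t>0$ and $\beta\ge t>0$. □

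**Proof of (b):** For $x\in\mathcal A'$,

$$r_A(x)=\ell(x)+\beta\,\bigl(r_A(x)-r_B(x)\bigr)\ge t,$$

with equality exactly when $r_A(x)=r_B(x)=t$. Such points exist, so $r^{LP}=t$ and they are the optimal solutions.

The payoffs of $x$ are $\bigl((1-r_A(x))\Delta_A,\ (1-r_B(x))\Delta_B\bigr)$. Hence $s(\Delta_A,\Delta_B)$ is attainable exactly when $(1-s,1-s)\in Q$. The largest such $s$ is $1-t$, attained at the same points. □

### 4.3 Rounding procedure

**Proof of (c):** Put $g=r_A-r_B$. Suppose that $x$ supports three distinct assignments $y^1,y^2,y^3$. The two equations

$$s_1+s_2+s_3=0,\qquad s_1g(y^1)+s_2g(y^2)+s_3g(y^3)=0$$

have a nonzero solution. The matrix $d=s_1y^1+s_2y^2+s_3y^3$ is nonzero, because three distinct 0/1 points are not collinear: none can lie strictly between two others. By Observation 1, the points $x\pm\varepsilon d$ lie in $\mathcal A$ for small $\varepsilon>0$. Since $g$ is affine, $g(x\pm\varepsilon d)=g(x)$, so they lie in $\mathcal A'$. This is impossible for a vertex.

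So $x$ supports at most two assignments. As $x$ is not integer, Birkhoff's theorem gives exactly two, with $x=fx'+(1-f)x''$ and $0<f<1$. The remaining claims follow at once.

- The arcs on which two perfect matchings differ form disjoint alternating cycles. If there were more than one, switching $x'$ on just one of them would give a third assignment supported by $x$.
- The points of $\mathcal A$ that vanish wherever $x$ does form a face. By Birkhoff's theorem this face is the segment $[x',x'']$, so $x'$ and $x''$ are adjacent.
- As $x$ is a vertex of $\mathcal A'$, one of the two lies outside $\mathcal A'$, say $g(x')<0$. Then $g(x)\ge0$ forces $g(x'')>0$. □

Thus $x$ equals 1 on the common arcs of $x'$ and $x''$, alternates between $f$ and $1-f$ along one cycle, and is 0 elsewhere. In particular, each row and column has at most two nonzero entries. Rounding up alternate arcs of the cycle, and rounding down the others, gives $x'$ or $x''$. This is the rounding procedure of Felici et al.

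### 4.4 Quality of the rounded solutions

**Proof of (d):** By (b), $\ell(x^*)=t$, so $x^*$ minimises $\ell$. Let $y$ be an assignment supported by $x^*$. Observation 1 gives $x^*+\varepsilon(x^*-y)\in\mathcal A$ for some $\varepsilon>0$. At this point (2) reads

$$t+\varepsilon\,(t-\ell(y))\ge t.$$

Hence $\ell(y)\le t$, and $y$ also minimises $\ell$. Finally, $\ell$ differs from $(\alpha/\Delta_A)c_A+(\beta/\Delta_B)c_B$ by a constant. Scaling these two positive weights to have sum 1 gives $\lambda$. □

This completes the proof of Theorem 2.

Now let $x^*$ be a fractional optimal vertex. By (c) and (d), its roundings $x'$ and $x''$ are PO and efficient. Their cost pairs are distinct, and that of $x^*$ lies between them. The line through them is $\ell=t$, so no cost pair lies below it. Since $\max\{r_A,r_B\}\ge\ell$, we obtain the bounds

$$r^{LP}\le r^*\le\min\{r_B(x'),\,r_A(x'')\}.$$

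If $x$ is optimal for the one-sided form, then $c_A(x^*)\le c_A(x)\le c_A(x'')$, because $x''$ is feasible for that problem. Also $c_B(x)\ge c_B(x'')$, because $x''$ is PO.

Two statements of Felici et al. (2009) need qualification.

**Example 4:** Their Proposition 14 is worded for an arbitrary optimal solution, but its proof treats a vertex, as does (c). The restriction is necessary. In the instance of Section 4.1 with $m\ge2$, the matrix with all entries $1/n$ is optimal for LEAP, and its support is a complete bipartite graph with many cycles. Parts (b) and (d) need no such restriction.

**Example 5:** The comment after their Proposition 17 also asserts $c_B(x)\le c_B(x^*)$ for an optimal $x$ of EAP. This can fail. Let Agent A have one job with machine costs $(0,2,3)$, and let Agent B have two jobs, each with machine costs $(0,1,3)$. The cost pairs are $(0,4)$, $(2,3)$ and $(3,1)$, with ratios $(0,1)$, $(\frac23,\frac23)$ and $(1,0)$. The equilibrium has $c_B=3$, whereas $c_B(x^*)=\frac52$.

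## 5 Conclusions

For two agents in conflict, inequality (2) accounts for the value of the relaxation, its bargaining interpretation and the efficiency of its roundings. The absence of a third supported assignment accounts for the shape of its vertices. The two arguments are independent. Consequently, an efficient assignment can be obtained from any optimal solution of LEAP, vertex or not, by taking any perfect matching in its support.
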